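\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\def\d{\mathrm{d}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\E{\mathrm{E}}

\begin{document}

\begin{center}
{\LARGE\bf Detecting Spatial Tail Dependence and Its Range from One Realization of a Cauchy--Gaussian Mixture\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adding a Cauchy convolution process to a Gaussian process gives a spatial model whose tail dependence is governed by a kernel. We ask what one realization, observed throughout a bounded planar region, reveals about the Cauchy component. We take the Gaussian covariance and the marginal scale as known, and assume power-law expansions for the spectral density and for the Fourier transform of the kernel. The mixture is then equivalent to its Gaussian component above a critical kernel smoothness, and singular to it below. At the critical smoothness it is neither. The finitely many Cauchy jumps whose normalized size $\gamma_i$ exceeds $2$ can be reconstructed exactly, while all the others together leave the law equivalent to the Gaussian one. This gives the Lebesgue decomposition in closed form. For critical kernels that are singular along a circle of unknown radius, the jumps pool their evidence. The radius can be recovered without error when $\sum_i(\gamma_i^2-4)_+>2$, an event whose probability we compute. Outside this event any estimator misses it almost surely, for almost every radius. The simulation design of Krupskii and Huser, who introduced the model, is exactly critical.
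\end{abstract}

\noindent{\bf Keywords:} Equivalence of measures; Fixed-domain asymptotics; Gaussian multiplicative chaos; Kernel convolution process; Tail dependence

\section{Introduction}

Whether extreme values tend to occur together at nearby sites matters greatly in environmental risk assessment, and Gaussian processes cannot describe such behavior. Krupskii and Huser (2021) therefore proposed the spatial mixture
\begin{equation}\label{model}
\tilde Z(s)=Z(s)+\beta Z_G(s),\qquad Z(s)=\int_{\R^2}k(s-y)\,W(\d y),
\end{equation}
where $W$ is Cauchy noise, $k$ is a kernel, and $Z_G$ is an independent stationary Gaussian process. They showed that the tail dependence of $\tilde Z$ is determined by $k$ alone. If $k$ is supported on a disc of radius $r$, tail dependence vanishes beyond distance $2r$. Their inference uses many independent replicates. With remote sensing or gridded data, one may instead have a single replicate at very high resolution. Can such a replicate show that the Cauchy component is present, and can it reveal $r$?

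For Gaussian models, questions of this kind are governed by the dichotomy of Feldman (1958) and H\'ajek (1958): two laws are either equivalent or singular. A parameter can thus be learned from one realization either almost surely or never; see Stein (1999) and Zhang (2004). In a sum of two Gaussian processes, a sufficiently smooth summand cannot be detected (Cheridito, 2001; Chen et al., 2023). This theory does not cover \eqref{model}. Kernel estimation for stable moving averages has been studied by Kampf et al.\ (2017), but on growing domains and without a Gaussian component.

The closest earlier work concerns random translations of Gaussian measures (Sato and Tamashiro, 1994; Fernique, 2003). Shamov (2016) proved that a random translation is absolutely continuous exactly when an associated subcritical Gaussian multiplicative chaos exists. Together with the results of Kahane (1985), this gives a threshold for the amplitude of \emph{one} logarithmic singularity placed at a random point of a log-correlated field. We use this mechanism, and the related notion of thick points (Hu et al., 2010; Berestycki, 2017). In \eqref{model}, however, there are infinitely many jumps, of both signs and with non-summable sizes. Their singularities may lie on circles that are only partly observed, and all the circles share an unknown radius.

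Here we answer both questions, for a known Gaussian component and under the expansions (G) and (K) below. These cover the powered exponential and compactly supported families of Krupskii and Huser (2021). Our main results concern a critical kernel smoothness, at which the dichotomy fails. There, a known kernel can be detected without error with probability exactly $1-e^{-\Lambda}$, where $\Lambda$ is an explicit geometric integral. For kernels singular along a circle, an unknown radius can be recovered with a strictly smaller probability, which we also compute. Recovery is a collective effect: several jumps may determine $r$ although none of them would do so alone.

Section~\ref{sec:model} compares the mixture with its Gaussian component and works out examples. Section~\ref{sec:inf} constructs the estimator of $r$ and shows that it is optimal. Section~\ref{sec:conc} discusses limitations. Proofs are collected in Appendix~\ref{app:proofs}, and Fourier calculations in Appendix~\ref{app:cases}.

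\section{Modeling}\label{sec:model}

\subsection{The spatial mixture on a bounded region}

Let $U\subset\R^2$ be a nonempty bounded open set whose boundary has zero area. Put $G=\beta Z_G$ with $\beta>0$, and let $\PP$ and $\QQ$ be the laws of $\tilde Z$ and $G$ on $U$. Formally, we observe the integrals of the field against all test functions in $C_c^\infty(U)$. Point values and such integrals are limits in probability of linear combinations of one another, so this describes sampling at a dense set of sites. An estimator is a universally measurable function of the observation. We write $\ll$, $\sim$ and $\perp$ for absolute continuity, equivalence and singularity.

The Cauchy process has the representation
$$
Z(s)=\sum_i w_i\,k(s-y_i),
$$
where $\{(y_i,w_i)\}$ is a Poisson process with intensity $\nu(\d y,\d w)=\d y\,\d w/(\pi w^2)$, and the sum is the limit in probability of the sums over $|y_i|<n$, $|w_i|>1/n$. We call each term a \emph{storm}, with center $y_i$ and amplitude $w_i$.

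Let $\hat u(\omega)=\int e^{-\mathrm i\omega\cdot s}u(s)\,\d s$, and let $f$ be the Fourier transform of the covariance function of $G$. We assume throughout that the following conditions hold for some $\epsilon\in(0,1]$, as $|\omega|\to\infty$.
\begin{itemize}
\item[(G)] The function $f$ is positive and continuous, and for some $A,\alpha>0$,
$$f(\omega)=A|\omega|^{-2-\alpha}\{1+O(|\omega|^{-\epsilon})\}.$$
\item[(K)] The kernel is bounded, agrees with a Schwartz function outside a compact set, and
$$\hat k(\omega)=|\omega|^{-2-\kappa}\{b_r\cos(r|\omega|-\phi)+O(|\omega|^{-\epsilon})\},\qquad b_r\ne0,$$
where either $r>0$ (a \emph{rim kernel}) or $r=\phi=0$ (a \emph{cusp kernel}).
\end{itemize}
The leading singularity of a rim kernel lies on the circle of radius $r$, and that of a cusp kernel lies at the origin. Since $k\in L^2$, we have $\kappa>-1$. Every rim kernel belongs to a \emph{rim family} $k_r(s)=r^{-2}k_1(s/r)$, $r>0$, for which $b_r=b_1r^{-2-\kappa}$. We add the subscript $r$ to other symbols when the radius varies. For a cusp kernel we set $k_0=k$ and consider only $r=0$.

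\subsection{Comparison with the Gaussian component}

Away from the line $2\kappa=\alpha$, the mixture obeys the same dichotomy as a Gaussian model.

\begin{prop}[Non-critical kernels]\label{p:noncrit}\rm
Assume (G) and (K).
\begin{itemize}
\item[(i)] If $2\kappa>\alpha$, then $\PP\sim\QQ$. Here the expansion in (K) may be replaced by the bound $\hat k(\omega)=O(|\omega|^{-2-\kappa})$.
\item[(ii)] If $2\kappa<\alpha$, then $\PP\perp\QQ$. For a rim family, there is an estimator that equals $r$ almost surely under $\PP_r$, for every $r>0$.
\end{itemize}
\end{prop}

Suppose now that $2\kappa=\alpha$. For a bounded function $\psi$, define
\begin{equation}\label{sigma}
\sigma_\psi^2(y,r)=c_r\int_{\mathbb S}\psi(y+r\theta)^2\,\d\theta,\qquad
c_r=\frac{b_r^2}{8\pi^2A}\quad(r>0),\qquad c_0=\frac{b_0^2}{4\pi^2A},
\end{equation}
where $\d\theta$ is arc length on the unit circle $\mathbb S$. Write $\sigma$ for $\sigma_\psi$ with $\psi=\mathbf 1_U$. For a rim kernel, $\sigma^2(y,r)=c_r\Theta(y,r)$, where $\Theta(y,r)$ is the angle subtended by the part of the circle $|s-y|=r$ that lies in $U$.

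The \emph{strength} of a storm is $\gamma_i=|w_i|\sigma(y_i,r)$, and we call the storm \emph{visible} if $\gamma_i>2$. Let $Z^+$ be the sum of the visible storms. The number of storms with $\gamma_i>t$ is Poisson with mean $2\Lambda/t$, where
\begin{equation}\label{Lambda}
\Lambda=\Lambda_r=\frac1\pi\int_{\R^2}\sigma(y,r)\,\d y\in(0,\infty).
\end{equation}
Hence the number of visible storms is Poisson with mean $\Lambda$. Given this number, their values of $2/\gamma_i$ are independent and uniform on $(0,1)$.

\begin{prop}[Lebesgue decomposition for critical kernels]\label{p:crit}\rm
Assume (G) and (K) with $2\kappa=\alpha$.
\begin{itemize}
\item[(i)] The law $\PP'$ of $\tilde Z-Z^+$ on $U$ satisfies $\PP'\sim\QQ$.
\item[(ii)] The law $\PP''$ of $\tilde Z$ on $U$, given that some storm is visible, satisfies $\PP''\perp\QQ$.
\end{itemize}
Thus $\PP=e^{-\Lambda}\PP'+(1-e^{-\Lambda})\PP''$ is the Lebesgue decomposition of $\PP$ with respect to $\QQ$.
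\end{prop}

In particular, the best test of $\QQ$ against $\PP$ with size zero has power exactly $1-e^{-\Lambda}$.

Whenever $2\kappa\ge\alpha$ we have $\QQ\ll\PP$, so a sequence of estimators that converges to a constant in $\PP$-probability has the same limit in $\QQ$-probability. Consequently, no quantity that differs between two such kernels, with the same Gaussian component, can be estimated consistently from one realization on $U$. This applies to the tail dependence coefficient.

\subsection{Special cases}\label{sec:cases}

Let $Z_G$ have unit variance and correlation function $\exp(-\theta_G|s|^\alpha)$, with $0<\alpha<2$. Then (G) holds with $A=\beta^2\theta_GD(\alpha)$, where
$$D(a)=2^{a+2}\,\Gamma(1+a/2)^2\sin(\pi a/2).$$

\begin{example}[Kernels with compact support]\label{ex:compact}\rm
Let $k_r(s)$ be proportional to $(1-|s|/r)_+^\eta$ and integrate to one, where $\eta=0$ gives the indicator of a disc. For $0\le\eta<3/2$ this is a rim family, with $\kappa=\eta-1/2$ and $b_r=(2/\pi)^{1/2}\Gamma(\eta+3)r^{-\eta-3/2}$. For $\eta\ge3/2$ we have $\hat k(\omega)=O(|\omega|^{-3})$. Hence $\PP\sim\QQ$ if $\eta>(1+\alpha)/2$, and $\PP\perp\QQ$ if $\eta<(1+\alpha)/2$. For $\eta=(1+\alpha)/2$,
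\begin{equation}\label{Lcompact}
\Lambda_r=\frac{\Gamma(\eta+3)}{2\pi^{5/2}\,r^{\eta+3/2}A^{1/2}}\int_{\R^2}\Theta(y,r)^{1/2}\,\d y.
\end{equation}
\end{example}

\begin{example}[Powered exponential kernels]\rm
The kernel $k(s)=c\exp(-\lambda|s|^a)$, $0<a<2$, is a cusp kernel with $\kappa=a$ and $b_0=c\lambda D(a)$. It is critical when $a=\alpha/2$, and then $\Lambda=b_0|U|/\{\pi(2\pi A)^{1/2}\}$. For $a=2$, Proposition~\ref{p:noncrit}(i) always applies.
\end{example}

All three regimes occur in Krupskii and Huser (2021). Their Figure~3 uses $\alpha=1$ with an indicator kernel and with $a=1/2,1,2$. These four mixtures are singular, critical, equivalent and equivalent, respectively. Their fitted temperature model has $\eta=8985$ and $\alpha=0.82$. Without its small nugget, it is equivalent to its Gaussian component on every bounded region.

\section{Inference}\label{sec:inf}

\subsection{A multiscale scan statistic}

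In this section $2\kappa=\alpha$. Let $H$ be the real Hilbert space with inner product
$$\langle u,v\rangle_H=(2\pi)^{-2}\int_{\R^2}\hat u(\omega)\overline{\hat v(\omega)}\,f(\omega)^{-1}\d\omega.$$
Let $P_R$ be the operator that removes all frequencies $|\omega|>R$, and put $k_{y,r}=k_r(\cdot-y)$. Choose $\psi_m\in C_c^\infty(U)$ with $0\le\psi_m\uparrow\mathbf 1_U$, and write $\sigma_m=\sigma_{\psi_m}$.

As in multiscale detection (D\"umbgen and Spokoiny, 2001; Arias-Castro et al., 2005), we compare the observed field $z$ with candidate signals on finer and finer grids. Let $y^{(j)}$ and $r^{(j)}$ be obtained by rounding $r$ and the coordinates of $y$ up to multiples of $e^{-j}$. Set
$$
T_{m,j}(y,r)=\big\langle P_{e^j}(\psi_mz),\,P_{e^j}(\psi_mk_{y^{(j)},r^{(j)}})\big\rangle_H,\qquad
\hat\gamma_m(y,r)=\liminf_{j\to\infty}\frac{|T_{m,j}(y,r)|}{j\,\sigma_m(y,r)},
$$
with $\hat\gamma_m=0$ where $\sigma_m=0$, and let $\hat\gamma=\liminf_m\hat\gamma_m$. The \emph{total excess} of the storms and its empirical counterpart are
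$$
S=\sum_i(\gamma_i^2-4)_+,\qquad \hat S(r)=\sum_{y\in\R^2}\{\hat\gamma(y,r)^2-4\}_+.
$$
For a rim family, define $\hat r=\inf\{r>0:\hat S(r)>2\}$. The value $\hat r=\infty$ means that no answer is given.

\begin{prop}[Recovery of the visible storms and the radius]\label{p:rec}\rm
Assume (G) and (K) with $2\kappa=\alpha$, and let $r$ be the true radius.
\begin{itemize}
\item[(i)] Almost surely, $\{y:\hat\gamma(y,r)>2\}$ is the set of centers of the visible storms, their amplitudes are $w_i=\lim_m\lim_jT_{m,j}(y_i,r)/\{j\sigma_m^2(y_i,r)\}$, and $\hat S(r)=S$.
\item[(ii)] For a rim family, almost surely $\hat r=r$ on $\{S>2\}$ and $\hat r=\infty$ on $\{S<2\}$. Under $\QQ$, almost surely $\hat r=\infty$.
\end{itemize}
\end{prop}

The event $\{S=2\}$ has probability zero. By the description following \eqref{Lambda}, the probability of giving no answer is $p(\Lambda_r)$, where
$$
p(\Lambda)=e^{-\Lambda}\sum_{n=0}^\infty\frac{v_n\Lambda^n}{n!},\qquad
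v_n=\mathrm{vol}\Big\{u\in(0,1)^n:\sum_{i=1}^n(u_i^{-2}-1)<\frac12\Big\}.
$$
Since $v_0=1$, $v_1=1-\sqrt{2/3}$ and $v_n\le v_1^n$,
\begin{equation}\label{pbounds}
e^{-\Lambda}(1+v_1\Lambda)\le p(\Lambda)\le e^{-\sqrt{2/3}\,\Lambda}.
\end{equation}

\subsection{Optimality of the estimator}

One storm suffices for $\hat r=r$ if $\gamma^2>6$, but so do three storms with $\gamma^2=5$. Informally, at resolution $R$ the Gaussian field imitates $n$ prescribed storms with probability about $R^{-\sum\gamma_i^2/2}$, and there are about $R^{2n+1}$ choices of $n$ centers and one radius. The two balance when $\sum(\gamma_i^2-4)=2$. The next result shows that this boundary holds for every procedure.

\begin{prop}[No recovery when $S<2$]\label{p:opt}\rm
Consider a rim family satisfying (G) and (K) with $2\kappa=\alpha$, and draw $r$ from any probability density $\varpi$ on $(0,\infty)$. For all estimators $\tilde r_l$ and all $\delta_l\downarrow0$,
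$$\lim_{l\to\infty}\Pr(|\tilde r_l-r|\le\delta_l,\ S<2)=0.$$
Moreover, the law of the observation given $S<2$ is absolutely continuous with respect to $\QQ$.
\end{prop}

In particular, any estimator $\tilde r$ satisfies $\PP_r(\tilde r=r)\le1-p(\Lambda_r)$ for almost every $r$, while $\hat r$ attains equality for every $r$. Searching over a continuum of radii is therefore strictly harder than choosing between two.

\begin{corol}[Two radii versus a continuum]\label{c:two}\rm
Under the assumptions of Proposition~\ref{p:opt}, for $r'\ne r$ the absolutely continuous part of $\PP_r$ with respect to $\PP_{r'}$ has mass $e^{-\Lambda_r}$. The absolutely continuous part of $\int\PP_r\varpi(r)\,\d r$ with respect to $\QQ$ has mass $\int p(\Lambda_r)\varpi(r)\,\d r$.
\end{corol}

\subsection{Numerical illustration}

The simulation study of Krupskii and Huser (2021) uses Example~\ref{ex:compact} on the unit square, with $\eta=1$, $r=1/4$, $\alpha=1$, $\theta_G=1$ and $\beta=2$. Since $\eta=(1+\alpha)/2$, this design is critical. With the kernel normalized to integrate to one, \eqref{Lcompact} gives
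$$\Lambda=48\pi^{-5/2}\int\{\Theta(y,r)/(2\pi)\}^{1/2}\,\d y.$$
The function $\Theta/(2\pi)$ is at most one, has integral one, and vanishes outside a set of area $2+\pi/16$. The last integral thus lies between $1$ and $(2+\pi/16)^{1/2}$, so $2.74<\Lambda<4.07$. If $r$ is known, one completely observed replicate reveals the Cauchy component with probability between $0.935$ and $0.983$. If $r$ is unknown, \eqref{pbounds} shows that it is recovered with probability between $0.893$ and $0.971$.

\section{Concluding Remarks}\label{sec:conc}

Under (G) and (K), whether one realization can establish tail dependence in \eqref{model} is decided by the singularities of the kernel. At the critical smoothness the answer also depends on the realization, through the finitely many visible storms.

Our positive results assume that the Gaussian covariance, the kernel shape and the marginal scale are known. If one observes $t(\tilde Z)$ for an unknown increasing function $t$, as in copula modeling, the negative results still apply, with $t(G)$ as the Gaussian-copula alternative. We have not treated the comparison of two copulas under a common known marginal distribution.

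We also give no finite-sample guarantees. The signal in $T_{m,j}$ grows only logarithmically with the resolution, so $\hat r$ marks the limit of what is possible and is not intended as a practical procedure. Convergence rates, and anisotropic kernels with several unknown shape parameters, are natural next problems.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

All laws are defined on the space $\mathcal D'(U)$ of distributions, which is standard Borel. The map $(z,y,r)\mapsto\hat\gamma(y,r)$ is Borel. The sets $\{\hat S(r)>t\}$ and $\{\hat r<t\}$ are countable unions of projections of Borel sets, hence universally measurable. We prove the results for $2\kappa=\alpha$ allowing any $\alpha>-2$ in (G), in which case $G$ may be a random distribution. This extension is used for Proposition~\ref{p:noncrit}(ii).

The space $H$ is the Cameron--Martin space of $G$, and it is a Sobolev space of order $1+\alpha/2$. For $u\in H$, let $\langle G,u\rangle$ be the associated centered Gaussian variable, with variance $\|u\|_H^2$. The law of $G+u$ has density $\exp(\langle G,u\rangle-\|u\|_H^2/2)$ with respect to that of $G$. Restricting to $U$ replaces a density by a conditional expectation, which increases neither its $L^p$ norm nor its entropy.

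Call a random field $X$, independent of $G$, \emph{hidden} if the law of $G+X$ on $U$ is absolutely continuous with respect to $\QQ$. We use three standard facts.
\begin{itemize}
\item[(H1)] Random elements of $H$ are hidden, and so are mixtures of hidden fields. A sum of independent hidden fields $X,X'$ is hidden. Indeed, if $\QQ(N)=0$, then $z\mapsto\Pr(z+X'\in N)$ vanishes $\QQ$-almost everywhere, hence almost surely at $z=G+X$.
\item[(H2)] If $X$ is hidden, the law of $G+X$ is equivalent to $\QQ$. Its null sets are preserved by translations from $H$, so the zero set of its density is invariant under them up to $\QQ$-null sets. Such a set has $\QQ$-measure zero or one (Bogachev, 1998, Section~2.5), and measure one is impossible.
\item[(H3)] Suppose that finite measures $\mu_R$ converge to $\mu$ in finite-dimensional distributions, and that their densities with respect to $\QQ$ are bounded in entropy or in $L^p$, $p>1$. The densities are then uniformly integrable. Any weak $L^1$ limit point is a density of $\mu$, and it inherits the $L^p$ bound.
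\end{itemize}

A \emph{cut-off} is a function $\psi\in C_c^\infty(\R^2)$ with values in $[0,1]$. It is \emph{outer} if $\psi=1$ on $U$. Take outer cut-offs converging pointwise to $\mathbf 1_{\bar U}$. Since $\partial U$ has zero area, Fubini's theorem shows that along this sequence
\begin{equation}\label{outer}
\sigma_\psi(y,r)\to\sigma(y,r)\quad\text{for every $r$ and almost every $y$.}
\end{equation}

\begin{lemma}[Smooth storms]\label{l:smooth}\rm
The sum of the storms centered outside a sufficiently large disc is hidden. If $k\in H$, then $Z$ is hidden.
\end{lemma}

\noindent\emph{Proof:} Fix an outer cut-off $\psi$ and put $h(y)=\|\psi k_{y,r}\|_H$. Let $B$ be the complement of a large disc in the first case, and $B=\R^2$ in the second. Then $\int_Bh<\infty$, because $k$ is a Schwartz function near infinity and multiplication by $\psi$ is bounded on $H$. Furthermore,
$$\nu\{y\in B,\ |w|h(y)>1\}=\int_{y\in B,\,|w|h(y)\le1}w^2h(y)^2\,\d\nu=\frac2\pi\int_Bh.$$
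Hence finitely many terms of $\sum_{y_i\in B}w_i\psi k_{y_i,r}$ have norm above one, and the symmetric sum of the others converges in mean square in $H$. Now apply (H1). \hfill$\Box$

\subsection{Covariance and moment estimates}

For $R\ge1$, write $L_R(t)=\log_+\min(R,1/t)$, with $L_R(0)=\log R$. Given a cut-off $\psi$, put $u_R(y,r)=P_R(\psi k_{y,r})\in H$. As $R\to\infty$, this converges to $\psi k_{y,r}$ in $L^2$.

\begin{lemma}[Logarithmic covariance]\label{l:cov}\rm
Let $2\kappa=\alpha$ and fix a cut-off $\psi$. The following hold uniformly for $R\ge1$, centers in a bounded set, and radii in a compact subset of $(0,\infty)$, or equal to zero for a cusp kernel.
\begin{itemize}
\item[(a)] $\langle u_R(y,r),u_R(y',r')\rangle_H=\sigma_\psi^2(y,r)\,L_R(|y-y'|+|r-r'|)+O(1)$.
\item[(b)] If $v=\sum_{i=1}^nt_iu_R(y_i,r)$, then $\langle P_R(\psi G),v\rangle_H$ has standard deviation at most $\|v\|_H+O(\sum|t_i|)$.
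\end{itemize}
\end{lemma}

\noindent\emph{Proof:} Write $\omega=\rho\theta$ with $\rho\ge1$ and $\theta\in\mathbb S$. We have
$$\widehat{\psi k_{y,r}}(\omega)=(2\pi)^{-2}\int\hat\psi(\xi)\,\hat k_r(\omega-\xi)\,e^{-\mathrm i(\omega-\xi)\cdot y}\,\d\xi.$$
The region $|\xi|>\rho/2$ contributes $O(\rho^{-N})$ for every $N$. On its complement,
$$|\omega-\xi|=\rho-\theta\cdot\xi+O(|\xi|^2/\rho),\qquad|\omega-\xi|^{-2-\kappa}=\rho^{-2-\kappa}\{1+O(|\xi|/\rho)\}.$$
By (K) and Fourier inversion,
\begin{equation}\label{local}
\widehat{\psi k_{y,r}}(\omega)=e^{-\mathrm i\omega\cdot y}\rho^{-2-\kappa}\Big\{\frac{b_r}2\sum_{\iota=\pm1}e^{-\mathrm i\iota(r\rho-\phi)}\psi(y+\iota r\theta)+O(\rho^{-\epsilon})\Big\}.
\end{equation}
Using (G) and $2\kappa=\alpha$, the inner product in (a) equals, up to $O(1)$,
\begin{multline}\label{four}
\frac{b_rb_{r'}}{16\pi^2A}\sum_{\iota,\iota'=\pm1}e^{\mathrm i(\iota-\iota')\phi}\int_{\mathbb S}\psi(y+\iota r\theta)\,\psi(y'+\iota'r'\theta)\\
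\times\int_1^Re^{-\mathrm i\rho\{\iota r-\iota'r'+\theta\cdot(y-y')\}}\frac{\d\rho}\rho\,\d\theta.
\end{multline}
Uniformly in $t\in\R$, we have $\int_1^Re^{-\mathrm i\rho t}\rho^{-1}\d\rho=L_R(|t|)+O(1)$. As $L_R$ is $1$-Lipschitz in $\log t$, for $a\in\R$ and $x\in\R^2$ not both zero,
$$\int_{\mathbb S}\big|L_R(|a+\theta\cdot x|)-L_R(|a|+|x|)\big|\,\d\theta\le\int_{\mathbb S}\Big|\log\frac{|a+\theta\cdot x|}{|a|+|x|}\Big|\,\d\theta\le C.$$
The last bound is immediate if $|a|\ge2|x|$. Otherwise it follows from the boundedness of $\int_0^{2\pi}|\log|c+\cos\vartheta||\,\d\vartheta$ over $|c|\le2$.

The inner integral in \eqref{four} may therefore be replaced by $L_R(|\iota r-\iota'r'|+|y-y'|)$. For a rim family, the two terms with $\iota\ne\iota'$ are then $O(1)$, and the other two contain $L_R(\Delta)$ with $\Delta=|y-y'|+|r-r'|$. For a cusp kernel, all four contain $L_R(\Delta)$. Replacing $b_{r'}\psi(y'+\iota r'\theta)$ by $b_r\psi(y+\iota r\theta)$ costs $O\{\Delta L_R(\Delta)\}=O(1)$. Comparing with \eqref{sigma} gives (a).

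For (b), define $g$ and $g_0$ by $\hat g=\hat v/f$ and $\hat g_0=\hat v/f^{1/2}$, so that $\|g_0\|_2=\|v\|_H$. The variable in question is $G$ tested against $\psi g$. Its standard deviation is $(2\pi)^{-1}\|f^{1/2}\widehat{\psi g}\|_2$. For some $N$,
$$|f^{1/2}(\omega+\xi)-f^{1/2}(\omega)|\le C(1+|\xi|)^N(1+|\omega|)^{-\epsilon}f^{1/2}(\omega).$$
This follows from the expansion in (G) when $|\omega|\ge2|\xi|+2$, and otherwise from $c(1+|\omega|)^{-2-\alpha}\le f(\omega)\le C$. Writing both products as convolutions with $\hat\psi$ and using Young's inequality, we get
$$\|f^{1/2}\widehat{\psi g}-\widehat{\psi g_0}\|_2\le C\|(1+|\omega|)^{-\epsilon}\hat g_0\|_2.$$
By \eqref{local}, $|\hat g_0(\omega)|\le C(1+|\omega|)^{-1}\sum|t_i|$, so the right side is $O(\sum|t_i|)$. Finally, $\|\psi g_0\|_2\le\|v\|_H$. \hfill$\Box$

\medskip
We need two results of Kahane (1985); see Rhodes and Vargas (2014, Theorems~2.1, 2.5 and~2.11).
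\begin{itemize}
\item \emph{Convexity inequality.} For continuous centered Gaussian fields $X$ on a compact box and $p\ge1$, the moment $\E(\int e^{X-\E X^2/2})^p$ does not decrease when the covariance increases pointwise.
\item \emph{Positive moments.} Let $h\ge0$ be smooth, radial, compactly supported and positive definite on $\R^d$, with $h(0)=1$. Let $Y_R$ be centered Gaussian with covariance $\int_1^Rh\{t(x-x')\}t^{-1}\d t=L_R(|x-x'|)+O(1)$. For $X=\sqrt a\,Y_R$ on the unit cube, the above moment is bounded in $R$ whenever $p>1$ and $pa<2d$.
\end{itemize}

\begin{lemma}[Moments on a product of cubes]\label{l:chaos}\rm
Let $X$ be a continuous centered Gaussian field on a finite product of cubes $B_i\subset\R^{d_i}$ with sides $\ell_i\le1$. Suppose that its covariance is at most $C_0+\sum_ia_iL_R(|x_i-x_i'|)$, where $p>1$ and $0\le pa_i<2d_i$. Then
$$\E\Big(\int e^{X(x)-\E X(x)^2/2}\,\d x\Big)^p\le C\prod_i\ell_i^{\,d_ip-a_ip(p-1)/2},$$
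where $C$ does not depend on $R$ or on the $\ell_i$.
\end{lemma}

\noindent\emph{Proof:} Rescale to unit cubes, which produces the factor $\prod\ell_i^{d_ip}$. Note that $L_R(\ell t)\le L_R(t)+\log(1/\ell)$. The rescaled covariance is thus at most that of $N+\sum_i\sqrt{a_i}\,Y_{R,i}(x_i)$, where the summands are independent and $N$ is normal with variance $C_1+\sum a_i\log(1/\ell_i)$. For this field the integral is a product of independent factors. The factor from $N$ has $p$th moment $\exp\{p(p-1)\mathrm{var}(N)/2\}$, and the others have bounded $p$th moments. The convexity inequality completes the proof. \hfill$\Box$

\subsection{The storms that are not visible}

\noindent\emph{Proof of Proposition~\ref{p:crit}(i):} Take a disc $B$ that contains $\{y:\sigma(y,r)>0\}$ and is large enough for Lemma~\ref{l:smooth}. Fix an outer cut-off, and write $K(y,y')=\langle u_R(y,r),u_R(y',r)\rangle_H$. By Lemma~\ref{l:cov}(a),
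$$|K(y,y')|\le C_1\log_+(1/|y-y'|)+C_2\quad\text{on }B\times B,$$
uniformly in $R$. Choose $w_0>0$ with $C_1w_0^2<2$ and $w_0\sup_y\sigma(y,r)<2$.

We split $Z-Z^+$ into three independent parts: the storms centered outside $B$, those centered in $B$ with $|w|\le w_0$, and the rest. The first part is hidden by Lemma~\ref{l:smooth}. By (H1) and (H2), it suffices to show that the other two are hidden.

\smallskip
\emph{Small storms.} Let $\nu_R$ be the restriction of $\nu$ to $\{y\in B,\ 1/R<|w|\le w_0\}$, and let $X=\sum w_iu_R(y_i,r)$, summed over the Poisson points in this set. Let $X'$ be an independent copy, with expectation denoted by $\E'$. The density of $G+X$ is $M(G)=\E'\exp(\langle G,X'\rangle-\|X'\|_H^2/2)$. Applying Jensen's inequality to $G$ only, with $X$ fixed, and then the exponential formula for Poisson processes, we bound its entropy by
$$\E\log M(G+X)\le\E\log\E'e^{\langle X,X'\rangle_H}=\int\big[\E\cosh\{w\Phi(y)\}-1\big]\,\nu_R(\d y,\d w),$$
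where $\Phi(y)=\sum_iw_iK(y,y_i)$. The same formula gives
$$\log\E\cosh\{w\Phi(y)\}=\int\big[\cosh\{ww'K(y,y')\}-1\big]\,\nu_R(\d y',\d w').$$
Since $\cosh x-1\le x^2e^{|x|}/2$ and $C_1w_0^2<2$, this is at most
$$\frac{w^2w_0}\pi\int_BK(y,y')^2e^{w_0^2|K(y,y')|}\,\d y'\le Cw^2.$$
The entropy is therefore at most $|B|\int_{-w_0}^{w_0}(e^{Cw^2}-1)(\pi w^2)^{-1}\d w<\infty$, uniformly in $R$. Tested against any function in $C_c^\infty(U)$, the field $X$ converges in mean square to the sum of the small storms. That sum is hidden by (H3).

\smallskip
\emph{Remaining storms.} These form a sum of a Poisson number of independent, identically distributed storms. By (H1), it suffices to treat one of them and to condition on its amplitude $w$. Its center then has a density carried by $\{y:w^2\sigma^2(y,r)<4\}$, since $\{|w|\sigma=2\}$ is $\nu$-null.

By \eqref{outer} and the continuity of $\sigma_\psi$, almost every point of this set has a square neighborhood $B_1$ on which $w^2\sigma_\psi^2\le a<4$, for some outer cut-off $\psi$. If $Y$ is uniform on $B_1$, the density of $G+wu_R(Y,r)$ is
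$$|B_1|^{-1}\int_{B_1}\exp\big\{w\langle G,u_R(y,r)\rangle-w^2\|u_R(y,r)\|_H^2/2\big\}\,\d y.$$
By Lemmas~\ref{l:cov}(a) and~\ref{l:chaos}, it is bounded in $L^p$ for some $p>1$. Hence $wk_{Y,r}$ is hidden, by (H3). Countably many such squares cover the set up to a null set. The law of the center is thus absolutely continuous with respect to a countable mixture of these uniform laws, and the storm is hidden. \hfill$\Box$

\subsection{The visible storms}

\begin{lemma}[The scan statistic under $\QQ$]\label{l:scan}\rm
Let $2\kappa=\alpha$. Under $\QQ$:
\begin{itemize}
\item[(a)] for a rim family, almost surely $\hat S(r)\le2$ for all $r>0$ simultaneously;
\item[(b)] for each fixed $r$, almost surely $\hat S(r)=0$;
\item[(c)] for each fixed $(y,r)$, almost surely $T_{m,j}(y,r)/j\to0$ for every $m$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof:} Fix $m$, $n$, rational numbers $t_1,\ldots,t_n$, and a compact set of parameters $(y_1,\ldots,y_n,r)$. Because of the rounding, the sums $V_j=\sum_it_iT_{m,j}(y_i,r)$ form a collection of $O(e^{(2n+1)j})$ centered Gaussian variables. By the Gaussian tail bound and the Borel--Cantelli lemma, almost surely
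$$|V_j|\le\{\sqrt{4n+2}+o(1)\}\sqrt j\ \mathrm{sd}(V_j)$$
simultaneously over the compact set. We may assume this for all $m$, $n$ and rational $t_i$, and for an exhausting sequence of compact sets.

For distinct $y_1,\ldots,y_n$, Lemma~\ref{l:cov} gives $\mathrm{sd}(V_j)\le\{j\sum_it_i^2\sigma_m^2(y_i,r)\}^{1/2}+O(1)$. Taking all choices of signs for the $t_i$, we obtain
$$\sum_i|t_i|\,\sigma_m(y_i,r)\,\hat\gamma_m(y_i,r)\le\sqrt{4n+2}\,\Big\{\sum_it_i^2\sigma_m^2(y_i,r)\Big\}^{1/2}.$$
As the rational $t_i$ are arbitrary, $\sum_i\hat\gamma_m(y_i,r)^2\le4n+2$. Letting $m\to\infty$ gives $\sum_i\{\hat\gamma(y_i,r)^2-4\}\le2$ for every finite set of centers and every $r$, which is (a).

For (b), take $n=1$ and fix $r$. There are now $O(e^{2j})$ variables, and the same argument gives $\hat\gamma(y,r)\le2$ for all $y$. For (c), there is one variable for each $j$, with variance $O(j)$, and the Borel--Cantelli lemma applies again. \hfill$\Box$

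\medskip
\noindent\emph{Proof of Propositions~\ref{p:rec} and~\ref{p:crit}(ii):} The field $Z^0=\tilde Z-Z^+$ is independent of the visible storms, and its law is equivalent to $\QQ$ by Proposition~\ref{p:crit}(i). Hence Lemma~\ref{l:scan} applies to $Z^0$. By independence, part (c) holds almost surely at each visible center $y_i$.

The statistic $T_{m,j}(y,r')$ is linear in the data. By Lemma~\ref{l:cov}(a), the contribution of $Z^+$ to it is $jw_i\sigma_m^2(y_i,r)+O(1)$ if $(y,r')=(y_i,r)$ for a visible storm, and $O(1)$ otherwise, as $j\to\infty$. Since $\sigma_m\uparrow\sigma$, this gives the formula for $w_i$ and shows that $\hat\gamma(y_i,r)=\gamma_i$. At every other pair $(y,r')$, the value of $\hat\gamma$ is the same for $\tilde Z$ as for $Z^0$.

Lemma~\ref{l:scan}(b) now yields Proposition~\ref{p:rec}(i). Lemma~\ref{l:scan}(a) gives $\hat S(r')\le2$ for all $r'\ne r$, and Proposition~\ref{p:rec}(ii) follows. The set $\{\hat S(r)>0\}$ is $\QQ$-null and carries $\PP''$, which proves Proposition~\ref{p:crit}(ii). Finally, no storm is visible with probability $e^{-\Lambda}$, and by independence the conditional law of $\tilde Z$ on this event is $\PP'$. \hfill$\Box$

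\subsection{The unknown radius}

\noindent\emph{Proof of Proposition~\ref{p:opt}:} After changing them on a null set, we may assume that the estimators are Borel. Call a finite measure $\mu$ on pairs $(r,z)$ \emph{blind} if its $z$-marginal is absolutely continuous with respect to $\QQ$, and $\mu\{|\tilde r_l(z)-r|\le\delta_l\}\to0$ for all Borel $\tilde r_l$ and all $\delta_l\downarrow0$. A finite measure that is absolutely continuous with respect to a blind measure is blind. By dominated convergence, so is any mixture of blind measures with finite total mass.

We must show that the joint law of $(r,\tilde Z)$, restricted to $\{S<2\}$, is blind. Given $r$ and the visible storms, the law of $\tilde Z$ is equivalent to that of $G+Z^+$, by Proposition~\ref{p:crit}(i). We may therefore replace $\tilde Z$ by $G+Z^+$. We may also condition on the number $n$ of visible storms and on their amplitudes $w_1,\ldots,w_n$. The vector $(r,y_1,\ldots,y_n)$ then has a Lebesgue density carried by
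$$E=\Big\{(r,y_1,\ldots,y_n):\ \sum_i\{w_i^2\sigma^2(y_i,r)-4\}_+<2\Big\}.$$

For a box $\mathcal B=B_0\times B_1\times\cdots\times B_n$, with $B_0$ an interval and the other $B_i$ squares, let $\mu_{\mathcal B}$ be the law of $(r,\,G+\sum_iw_ik_{y_i,r})$ when $(r,y_1,\ldots,y_n)$ is uniform on $\mathcal B$. It suffices to show that almost every point of $E$ lies inside a box for which $\mu_{\mathcal B}$ is blind, because countably many such boxes then cover $E$ up to a null set.

Take a point of $E$ whose centers are distinct and satisfy \eqref{outer}. By the definition of $E$, there are numbers $a_i\in[0,4)$ and $e_i\ge0$ such that
$$w_i^2\sigma^2(y_i,r)<a_i+e_i\quad(i=1,\ldots,n),\qquad a_0:=\sum_{i=1}^ne_i<2.$$
Choose an outer cut-off $\psi$ and a small closed box around the point, so that $B_1,\ldots,B_n$ are disjoint and $w_i^2\sigma_\psi^2\le a_i+e_i$ on $B_i\times B_0$. Consider the Gaussian field $X=\langle G,\sum_iw_iu_R(y_i,r)\rangle$ on this box. By Lemma~\ref{l:cov}(a), the cross terms between different storms are bounded. Its covariance is thus at most
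$$C+\sum_{i=1}^n(a_i+e_i)L_R(|y_i-y_i'|+|r-r'|)\le C+a_0L_R(|r-r'|)+\sum_{i=1}^na_iL_R(|y_i-y_i'|).$$

Take $p>1$ with $pa_0<2$ and $pa_i<4$ for $i\ge1$. Apply Lemma~\ref{l:chaos} with $B_0$ replaced by a subinterval $I$, and let $R\to\infty$ using (H3). The measure $\mu_{\mathcal B}(I\times\cdot)$ then has a density $M_I$ with respect to $\QQ$, and
$$\int M_I^p\,\d\QQ\le C|I|^{1+\tau},\qquad\tau=(p-1)(1-pa_0/2)>0.$$
Taking $I=B_0$ gives the absolute continuity of the $z$-marginal.

For small $\delta$, partition $B_0$ into equal intervals $I$ with length between $\delta$ and $2\delta$, and let $I^*$ be the closed $\delta$-neighborhood of $I$. No point belongs to more than four of the sets $I^*$. For any estimator $\tilde r$, H\"older's inequality gives
\begin{align*}
\mu_{\mathcal B}\{|\tilde r-r|\le\delta\}&\le\sum_I\int M_I\mathbf 1\{\tilde r\in I^*\}\,\d\QQ\\
&\le\Big(\sum_I\int M_I^p\,\d\QQ\Big)^{1/p}\Big\{\sum_I\QQ(\tilde r\in I^*)\Big\}^{1-1/p}\le C\delta^{\tau/p}.
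\end{align*}
Hence $\mu_{\mathcal B}$ is blind. \hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary~\ref{c:two}:} We have $\PP_r'\sim\QQ\ll\PP_{r'}$, while $\PP_r''$ is carried by $\{\hat S(r)>0\}$. When the true radius is $r'\ne r$, the proof of Proposition~\ref{p:rec} shows that $\hat S(r)$ takes the same value for $\tilde Z$ as for $Z^0$. This value is zero by Lemma~\ref{l:scan}(b), so $\PP_r''\perp\PP_{r'}$.

For the second claim, the part of the mixed law coming from $\{S<2\}$ is absolutely continuous by Proposition~\ref{p:opt}. The rest is carried by the $\QQ$-null set $\{\hat r<\infty\}$. \hfill$\Box$

\subsection{Non-critical kernels}

\noindent\emph{Proof of Proposition~\ref{p:noncrit}:} If $\hat k(\omega)=O(|\omega|^{-2-\kappa})$ with $2\kappa>\alpha$, then $k\in H$. Part (i) follows from Lemma~\ref{l:smooth} and (H2).

For (ii), we add noise to reach the critical case. Let $G_1,G_2,\ldots$ be independent stationary Gaussian random distributions, independent of the data, with spectral densities $n^{-1}(1+|\omega|^2)^{-1-\kappa}$. Then $G+G_n$ satisfies (G), with $(A,\alpha)$ replaced by $(1/n,2\kappa)$ and possibly a smaller $\epsilon$. The field $\tilde Z+G_n$ is thus a critical mixture, and its constant $\Lambda^{(n)}$ is proportional to $\sqrt n$.

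By Proposition~\ref{p:crit}, there are Borel sets $N_n$ with $\Pr(G+G_n\in N_n)=0$ and $\Pr(\tilde Z+G_n\in N_n)=1-\exp(-\Lambda^{(n)})$. The set $\bigcup_n\{z:\Pr(z+G_n\in N_n)>0\}$ then has $\QQ$-measure zero and $\PP$-measure one.

For a rim family, let $\hat r_n$ be the estimator of Proposition~\ref{p:rec} applied to $\tilde Z+G_n$. It takes values in $\{r,\infty\}$ almost surely, and it is finite with probability tending to one, by \eqref{pbounds}. Hence $\inf_n\hat r_n=r$ almost surely. The smallest median of $\inf_n\hat r_n$ with respect to the auxiliary noise is a function of the observation alone, and it equals $r$ almost surely. \hfill$\Box$

\section{Special cases}\label{app:cases}

Let $\chi$ be a radial cut-off that equals one near the origin and vanishes for $|s|\ge1/2$. For $a>0$, the Fourier transform of $|s|^a$ equals $-D(a)|\omega|^{-2-a}$ away from the origin (Gel'fand and Shilov, 1964). The transform of $\chi(s)|s|^a$ differs from this by $O(|\omega|^{-N})$ for every $N$.

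Expand $\exp(-\lambda|s|^a)$, $0<a<2$, in powers of $|s|^a$ until the remainder has six continuous derivatives. Its Fourier transform is then seen to be
$$\lambda D(a)|\omega|^{-2-a}+O(|\omega|^{-2-2a}).$$
This transform is positive and continuous, since the function is an integrable scale mixture of Gaussians. This verifies (G) and the cusp expansion in Section~\ref{sec:cases}.

For $(1-|s|)_+^\eta$, the same argument shows that the part multiplied by $\chi$ has transform $O(\rho^{-3})$, where $\rho=|\omega|$. The other part has transform
$$2\pi\int_0^1\{1-\chi(t)\}(1-t)^\eta J_0(\rho t)\,t\,\d t.$$
Insert the asymptotic series of the Bessel function $J_0(x)$, whose first term is $\{2/(\pi x)\}^{1/2}\cos(x-\pi/4)$. Then use the endpoint expansion (Erd\'elyi, 1956)
$$\int_0^\infty u^\eta g(u)e^{-\mathrm i\rho u}\,\d u=g(0)\Gamma(\eta+1)(\mathrm i\rho)^{-\eta-1}+O(\rho^{-\eta-2}),\qquad g\in C_c^\infty(\R).$$
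After multiplying by the normalizing constant $(\eta+1)(\eta+2)/(2\pi)$, we obtain
$$\hat k_1(\omega)=(2/\pi)^{1/2}\,\Gamma(\eta+3)\,\rho^{-\eta-3/2}\cos\{\rho-\pi(2\eta+3)/4\}+O(\rho^{-\eta-5/2})+O(\rho^{-3}),$$
which gives the values in Example~\ref{ex:compact}.

\section*{References}
{\small\parindent=0pt\parskip=3pt

Arias-Castro, E., Donoho, D.L., Huo, X., 2005. Near-optimal detection of geometric objects by fast multiscale methods. IEEE Trans. Inform. Theory 51, 2402--2425.

Berestycki, N., 2017. An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab. 22, no.~27.

Bogachev, V.I., 1998. Gaussian Measures. American Mathematical Society.

Chen, J., Mu, W., Li, Y., Li, D., 2023. On the identifiability and interpretability of Gaussian process models. arXiv:2310.17023.

Cheridito, P., 2001. Mixed fractional Brownian motion. Bernoulli 7, 913--934.

D\"umbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124--152.

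Erd\'elyi, A., 1956. Asymptotic Expansions. Dover.

Feldman, J., 1958. Equivalence and perpendicularity of Gaussian processes. Pacific J. Math. 8, 699--708.

Fernique, X., 2003. Extension du th\'eor\`eme de Cameron--Martin aux translations al\'eatoires. Ann. Probab. 31, 1296--1304.

Gel'fand, I.M., Shilov, G.E., 1964. Generalized Functions, Vol.~1. Academic Press.

H\'ajek, J., 1958. On a property of normal distributions of any stochastic process. Czechoslovak Math. J. 8, 610--618.

Hu, X., Miller, J., Peres, Y., 2010. Thick points of the Gaussian free field. Ann. Probab. 38, 896--926.

Kahane, J.-P., 1985. Sur le chaos multiplicatif. Ann. Sci. Math. Qu\'ebec 9, 105--150.

Kampf, J., Shevchenko, G., Spodarev, E., 2017. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. arXiv:1706.06289.

Krupskii, P., Huser, R., 2021. Modeling spatial tail dependence with Cauchy convolution processes. arXiv:2102.07094.

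Rhodes, R., Vargas, V., 2014. Gaussian multiplicative chaos and applications: a review. Probab. Surv. 11, 315--392.

Sato, H., Tamashiro, M., 1994. Multiplicative chaos and random translation. Ann. Inst. H. Poincar\'e Probab. Statist. 30, 245--264.

Shamov, A., 2016. On Gaussian multiplicative chaos. J. Funct. Anal. 270, 3224--3261.

Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer.

Zhang, H., 2004. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. J. Amer. Statist. Assoc. 99, 250--261.
\par}

\end{document}
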